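# The Exact Cost of Measurement Error in Node Regression on Random Geometric Graphs with Erdős–Rényi Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

In node regression on a random geometric graph, the responses depend on latent covariates that are seen only through noise, and graph attention can denoise these covariates almost perfectly. We ask whether the graph is then as good as clean covariates for estimating the regression coefficient $\beta$. It is not, and we compute the gap exactly. With $n$ nodes and dimension $d$, the minimax squared error is $(R(\kappa)+o(1))\,d/n$, where $R$ is an explicit algebraic function and $\kappa$ compares the geometric degree with $d$. Measurement error contributes a term $\sigma_\eta^2\|\beta\|^2$ to this risk, and a very informative graph removes exactly half of that term. The other half would remain even if all latent inner products were revealed. The risk is approached by discrete attention followed by aggregation along self-avoiding paths, without knowledge of the variances, and even when spurious edges outnumber geometric ones by a power of $n$. The matching lower bound holds for all estimators.

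## 1 Introduction

Laha, Liu and Austern (2026) introduced an errors-in-variables model in which the benefit of graph attention can be proved. Node $i$ has a latent covariate $\mathbf x_i\in\mathbb R^d$, a noisy measurement $\mathbf z_i=\mathbf x_i+\boldsymbol\eta_i$, and a response $y_i=\mathbf x_i^\top\beta+\varepsilon_i$. The observed graph is the union of a geometric graph on the $\mathbf x_i$ and an Erdős–Rényi (ER) graph. Their attention layer produces proxies for the $\mathbf x_i$ with vanishing relative error. Least squares on these proxies is consistent, with an error bound that decays no faster than $(\log n)^{-1/2}$.

Since the proxies are nearly exact, one may hope that a better estimator would match least squares on the clean covariates, whose risk is asymptotically $(d/n)\,\sigma_\varepsilon^2/\sigma_x^2$. We show that, when the graph is most informative, the optimal risk is instead
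$$\frac dn\cdot\frac{\sigma_\varepsilon^2+\tfrac12\sigma_\eta^2\|\beta\|^2}{\sigma_x^2}.$$

The factor $\tfrac12$ has a simple heuristic explanation. The graph determines the latent covariates at best up to a rotation, which must be learned from the $\mathbf z_i$. The error in this rotation is the antisymmetric part of $\sum_i\mathbf x_i\boldsymbol\eta_i^\top/(n\sigma_x^2)$, and antisymmetrizing halves the variance. This error is negligible for a single node, but it is as large as the statistical error in $\beta$.

Our main result (Theorem 4.1) gives the exact constant at every level of informativeness. This includes the critical window, where $d$ is comparable to the geometric degree times $\log n$. The upper bound (Theorem 4.2) combines path statistics of different lengths. The lower bound (Theorem 4.3) must handle a likelihood that integrates over a cell cut out by $\binom n2$ hard constraints. We construct motions of the hidden variables that leave all the data unchanged. Each motion gives a statistic with conditional mean zero, which can be subtracted from the score. The two bounds reduce to dual problems in one Hilbert space, which we solve in closed form.

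**Notations.** We write $\varphi$ and $\Phi^c$ for the standard normal density and upper tail. The norm $\|\cdot\|$ is the Euclidean, operator or $L_2$ norm according to its argument, and $\|\cdot\|_F$ is the Frobenius norm. Limits are taken as $n\to\infty$.

## 2 Related work

**Attention on contaminated graphs.** Graph attention was introduced by Veličković et al. (2018). The closest work is Laha et al. (2026). We take from it the model, the binary screening of edges, and the idea of screening with coordinates other than those being averaged. Its consistency theorem assumes $(\log n)^3\ll d\ll n^{\min\{\alpha,1/3\}}$ and $\gamma<\alpha+\rho^2(1-\alpha)/2$, in the notation of Section 3. Its lower bound concerns prediction by a class of Lipschitz networks. We allow $n^c\le d\le n^{1-c}$, double the admissible margin $\gamma-\alpha$, and identify the optimal constant among all estimators.

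**Errors in variables and network regression.** Instrumental variables for noisy covariates are classical (Fuller, 1987). Dang et al. (2026) give minimax prediction rates under vanishing measurement error, without a graph. Powers of an adjacency matrix serve as instruments in Bramoullé et al. (2009), and optimal weighting of moment conditions is due to Hansen (1982). For fixed latent dimension, Zhang et al. (2026) prove asymptotic normality in a regression on estimated latent positions. They align the estimate with the truth by a rotation before measuring its error, so the cost studied here does not arise.

**Recovering latent geometry.** Li and Schramm (2023) and Fernandez and Zhu (2026) recover latent inner products by spectral methods when $d$ is small compared with the degree. Mao and Zhang (2024) show that consistent recovery fails once $d$ is of the order of the entropy of the graph per node. That is the scale of our critical window. These results concern rotation-invariant losses and do not give exact constants.

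**Techniques.** Self-avoiding paths are a standard tool in community detection (Massoulié, 2014; Hopkins and Steurer, 2017). Our variance calculation follows Hoeffding (1948). The function $e(s)$ below solves the Gaussian-prior fixed-point equation for rank-one matrix estimation with side information (cf. Lelarge and Miolane, 2019). Writing a score as a conditional Skorokhod integral is an idea from the statistics of diffusions (Gobet, 2001).

## 3 Node regression on random graphs

### 3.1 Graph, covariates and responses

Let $\mathbf x_i\sim N(0,\sigma_x^2I_d)$, $\boldsymbol\eta_i\sim N(0,\sigma_\eta^2I_d)$ and $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$ be independent for $i\le n$. The variances are fixed and positive. The geometric graph is
$$G_{ij}=\mathbf 1\{\mathbf x_i^\top\mathbf x_j\ge\sigma_x^2t\sqrt d\}.$$
Let $A$ be the adjacency matrix of the union of $G$ and an independent ER graph of density $p$. We observe $A$, the matrix $Z$ with rows $\mathbf z_i=\mathbf x_i+\boldsymbol\eta_i$, and the responses $y_i=\mathbf x_i^\top\beta+\varepsilon_i$.

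### 3.2 Asymptotic regime and parameters

Fix $\alpha,\gamma\in(0,1)$, and take $t=\sqrt{2(1-\alpha)\log n}$ and $p=n^{\gamma-1}$. Put
$$q=\Phi^c(t),\qquad \lambda=\frac{\varphi(t)}{\sqrt d},\qquad \kappa_n=\frac{n\lambda^2}{q}\sim\frac{nq\,t^2}{d}\sim\frac{n^\alpha t}{\sqrt{2\pi}\,d}.$$
The mean geometric degree is asymptotically $nq$. **Throughout, $n^c\le d\le n^{1-c}$ for some fixed $c>0$, and $\kappa_n\to\kappa\in[0,\infty]$.** For a fixed signal size $B>0$, set
$$\rho=\frac{\sigma_x^2}{\sigma_x^2+\sigma_\eta^2},\qquad a=\frac{\sigma_x^2}{\sigma_\eta^2},\qquad b=\frac{\sigma_x^2B^2}{\sigma_\varepsilon^2}.$$

**Problem statement.** We seek the limit of
$$\mathcal R_n=\frac nd\,\inf_{\hat\beta}\ \sup_{|\|\beta\|-B|\le1/\log n}\mathbb E\|\hat\beta-\beta\|^2 .$$

## 4 Main results

### 4.1 Exact minimax risk

For $\kappa<\infty$ and $s>0$, define
$$e(s)=\frac{2}{1+\kappa+s+\sqrt{(1+\kappa+s)^2-4\kappa}},\qquad \Lambda=(a+b)\,e(a+b)-a\,e(a),$$
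$$R(\kappa)=\frac{\sigma_\varepsilon^2+\sigma_\eta^2B^2}{\sigma_x^2}\left(1-e(a)+\frac{b\Lambda}{b-\kappa\Lambda}\right)^{-1}.$$
This function extends continuously to $[0,\infty]$, with
$$R(0)=\frac{\sigma_\varepsilon^2/\rho+\sigma_\eta^2B^2}{\sigma_x^2},\qquad R(\infty)=\frac{\sigma_\varepsilon^2+\frac12\sigma_\eta^2B^2}{\sigma_x^2}.$$

**Theorem 4.1.** *If $\gamma<\alpha+\rho^2(1-\alpha)$, then $\mathcal R_n\to R(\kappa)$.*

As $\kappa$ goes from $0$ to $\infty$, the inflation $1/\rho$ of the response noise disappears, while the term $\sigma_\eta^2B^2$ is only halved. The limit does not involve $\gamma$. In the stated range, contamination therefore costs nothing even in the leading constant.

### 4.2 Estimation algorithm through attention-weighted paths

The algorithm uses a screening level $\theta$, which may be any constant with
$$(\sigma_x^2+\sigma_\eta^2)\sqrt{(\gamma-\alpha)_+/(1-\alpha)}<\theta<\sigma_x^2. \tag{1}$$
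This interval is nonempty exactly under the condition of Theorem 4.1. Below, $z_j$ is the $j$-th coordinate of a node's measurement, and $z_\perp=(z_2,\dots,z_d)$.

> **Algorithm 1.** Input: $(A,Z,y)$, $t$, $\theta$, $\kappa$ and a depth $L$.
>
> 1. **Pilot direction.** Set aside two disjoint groups of $\lfloor n/\log n\rfloor$ nodes. Rotate coordinates so that $\sum y_i\mathbf z_i$, summed over the first group, points along the positive first axis.
> 2. **Attention.** Put $w_{ij}=\mathbf 1\{\mathbf z_{i\perp}^\top\mathbf z_{j\perp}\ge\theta t\sqrt d\}$. Let $\hat q$ be the average of $A_{ij}w_{ij}$ over pairs in the second group. Put $K_{ij}=(A_{ij}w_{ij}-\hat q)/\lambda$.
> 3. **Path averages.** For node features $f,g$, let $T_k(f,g)$ be the average of $f_{i_0}K_{i_0i_1}\cdots K_{i_{k-1}i_k}g_{i_k}$ over all tuples of distinct remaining nodes.
> 4. **Scalars.** Put $\hat\sigma_x^2=T_1(z_1,z_1)$, $\hat B=T_1(y,z_1)/\hat\sigma_x^2$, $\hat\sigma_\eta^2=T_0(z_1,z_1)-\hat\sigma_x^2$ and $\hat\sigma_\varepsilon^2=T_0(y,y)-\hat B^2\hat\sigma_x^2$. Return $0$ unless all four are positive.
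> 5. **Output.** Evaluate the weights $\mu_k,\nu_k$ described below at these estimates, and form
> $$\Big(\hat B,\ \ \hat\sigma_x^{-2}\sum_{k=0}^LT_k(\mu_ky+\nu_kz_1,\ z_\perp)\Big).$$
> Project this vector onto the ball of radius $\log n$ and undo the rotation.

The weights always satisfy $\sum_k\mu_k=1$.

- If $\kappa=0$, take $L=0$, $\mu_0=1$ and $\nu_0=-\rho B$.
- If $\kappa=\infty$, take $L=2$, $\mu=(0,1,0)$ and $\nu=(0,B/2,-B)$.
- Otherwise, minimize the explicit quadratic form $Q$ in (3) subject to $\sum_k\mu_k=1$.

Let $R_L(\kappa)$ be the value of $Q$ at these weights.

### 4.3 Efficient estimation guarantee

**Theorem 4.2.** *Assume (1) and $\|\beta\|\to B$. For fixed $L$, Algorithm 1 runs in polynomial time and satisfies*
$$\limsup\ \frac nd\,\mathbb E\|\hat\beta-\beta\|^2\le R_L(\kappa).$$
*Moreover, $R_0(0)=R(0)$, $R_2(\infty)=R(\infty)$, and $R_L(\kappa)\downarrow R(\kappa)$ as $L\to\infty$ for $0<\kappa<\infty$.*

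When $\kappa=\infty$, the alternative weights $\mu_1=1$, $\nu_1=-B$ correspond to using neighbours as instruments. They give the constant $(\sigma_\varepsilon^2+\sigma_\eta^2B^2)/\sigma_x^2$. Two hops suffice to halve its second term.

### 4.4 Lower bound for all estimators

**Theorem 4.3.** *Let $\|\beta_0\|=B$. For every $\gamma$, and even if all variances are known,*
$$\liminf\ \frac nd\,\inf_{\hat\beta}\ \sup_{\|\beta-\beta_0\|\le1/\log n}\mathbb E\|\hat\beta-\beta\|^2\ge R(\kappa).$$
*If the estimator is also given all inner products $\mathbf x_i^\top\mathbf x_j$, the bound holds with $R(\infty)$ in place of $R(\kappa)$.*

Theorem 4.1 follows from Theorems 4.2 and 4.3, which are proved in Appendix B.

## 5 Numerical illustration

The table evaluates the formula for $R$ at $\sigma_x^2=\sigma_\varepsilon^2=B=1$; it is not a simulation. Clean covariates would give the value $1$.

| | $\kappa=0$ | $\kappa=1$ | $\kappa=10$ | $\kappa=\infty$ |
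|---|---|---|---|---|
| $\sigma_\eta^2=1$ | 3.00 | 2.50 | 1.67 | 1.50 |
| $\sigma_\eta^2=3$ | 7.00 | 5.14 | 2.79 | 2.50 |

## 6 Discussion

Accurate denoising of every node does not make measurement error free for estimation, because the graph carries no information about orientation. Theorem 4.1 gives the remaining cost. We do not know whether $R(\kappa)$ is still attainable when $\gamma\ge\alpha+\rho^2(1-\alpha)$. The proofs also use isotropy and polynomial growth of $d$, so unknown anisotropic noise and the regime $d\asymp n$ remain open.

## Appendix A. Conventions and notations

### A.1 Orders of magnitude

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We write $Y\prec r$, or $Y=O_\prec(r)$, if $|Y|\le n^\epsilon r$ w.o.p. for every fixed $\epsilon>0$. The symbol $\delta_n$ denotes $n^{-c'}$ for some $c'>0$ that may change between occurrences.

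The variables we integrate have moments bounded by powers of $n$. Exceptional events therefore contribute $n^{-\omega(1)}$ to expectations. By Markov's inequality, the same holds w.o.p. for conditional expectations. We use this without comment. Paths are self-avoiding and of bounded length.

### A.2 The limiting Hilbert space

Node $i$ is described by the standard Gaussian vector $\omega_i=(\mathbf x_i/\sigma_x,\boldsymbol\eta_i/\sigma_\eta,\varepsilon_i/\sigma_\varepsilon)$. We call its coordinates $\bar x_j,\bar\eta_j,\bar\varepsilon$, and identify linear forms in $\omega$ with their coefficient vectors. Let $\Pi$ be the projection onto the $\bar x$ coordinates, with $\Pi^0=I$. Put
$$\mathcal F_1=\operatorname{span}(\bar x_1,\bar\eta_1,\bar\varepsilon),\qquad \mathcal F_2=\operatorname{span}(\bar x_2,\bar\eta_2),\qquad y^\circ=\sigma_xB\bar x_1+\sigma_\varepsilon\bar\varepsilon,$$
$$\ell_1=\bar x_1-\sqrt a\,\bar\eta_1-\sqrt b\,\bar\varepsilon,\qquad \ell_2=\bar x_2-\sqrt a\,\bar\eta_2 .$$

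Let $\mathbb H$ be the space of square-summable sequences in $\mathcal F_1\otimes\mathcal F_2$, indexed by $m\ge0$. Write $[f,g]_m$ for the sequence with $f\otimes g$ in place $m$ and zeros elsewhere. Set
$$S=(\sigma_x/\sigma_\varepsilon)[\bar\varepsilon,\bar x_2]_0 .$$
For $\kappa<\infty$, let $\mathcal N_\kappa$ be the linear span of the elements
$$[\ell_1,g]_m-\sqrt\kappa\,[\bar x_1,g]_{m+1},\qquad [f,\ell_2]_m-\sqrt\kappa\,[f,\bar x_2]_{m+1}, \tag{2}$$
where $f\in\mathcal F_1$, $g\in\mathcal F_2$ and $m\ge0$. Finally, define
$$\tau_k(f)=\sum_{i+m+j=k}\kappa^{-m/2}[\Pi^if,\Pi^jz_2]_m,\qquad Q(\mu,\nu)=\sigma_x^{-4}\Big\|\sum_{k=0}^L\tau_k(\mu_ky^\circ+\nu_kz_1)\Big\|^2 . \tag{3}$$
Here $\kappa^0=1$ in all cases. For $\kappa=0$ only $\tau_0$ is used, and for $\kappa=\infty$ only the terms with $m=0$ remain.

## Appendix B. Key results

We first solve the Hilbert space problem. We then deduce the two theorems from the lemmas of Appendices C and D.

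**Lemma B.1.** *For $\kappa<\infty$, we have $\operatorname{dist}(S,\mathcal N_\kappa)^2=1/R(\kappa)$. For $0<\kappa<\infty$, the form $Q$ is positive definite and $R_L(\kappa)\downarrow R(\kappa)$. Also, $R_0(0)=R(0)$ and $R_2(\infty)=R(\infty)$.*

*Proof.* Put $a'=a+b$. In $\mathcal F_1$, use the orthonormal basis
$$\bar x_1,\qquad g^*=\frac{\sqrt a\,\bar\eta_1+\sqrt b\,\bar\varepsilon}{\sqrt{a'}},\qquad o^*=\frac{\sqrt a\,\bar\varepsilon-\sqrt b\,\bar\eta_1}{\sqrt{a'}} .$$
Then $\ell_1=\bar x_1-\sqrt{a'}g^*$. Let $(\partial u)_m=u_m-\sqrt\kappa\,u_{m+1}$. By (2), an element $\mathsf c$ is orthogonal to $\mathcal N_\kappa$ exactly when its six coefficient sequences have the following form, for some $u,v\in\ell^2$.

| | $\bar x_1$ | $g^*$ | $o^*$ |
|---|---|---|---|
| $\bar x_2$ | $\sqrt{aa'}\,u$ | $\sqrt a\,\partial u$ | $\sqrt a\,v$ |
| $\bar\eta_2$ | $\sqrt{a'}\,\partial u$ | $\partial^2u$ | $\partial v$ |

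Define
$$\mathcal E_s(u,v)=s\langle u,v\rangle+\langle\partial u,\partial v\rangle,\qquad \mathcal Q(u,v)=a\,\mathcal E_{a'}(u,v)+\mathcal E_{a'}(\partial u,\partial v).$$
The form $\mathcal Q$ is unchanged when $a$ and $a'$ are interchanged. From the table,
$$\|\mathsf c\|^2=\mathcal Q(u,u)+\mathcal E_a(v,v),\qquad \langle S,\mathsf c\rangle=\frac{\sigma_x}{\sigma_\varepsilon}\sqrt{\frac a{a'}}\,\big(\sqrt b\,(\partial u)_0+\sqrt a\,v_0\big).$$

Let $h_s=1-\kappa e(s)$. The definition of $e$ gives $0<e(s)<1$ and $s\,e(s)=(1-e(s))h_s$. Hence $h_s>0$ and $\kappa e(s)^2<1$. The sequence
$$u^s_m=\frac{e(s)}{h_s}\big(\sqrt\kappa\,e(s)\big)^m$$
therefore lies in $\ell^2$. It satisfies
$$\partial u^s=h_su^s,\qquad \langle u^s,\partial v\rangle=\Big(1-\frac1{e(s)}\Big)\langle u^s,v\rangle+\frac{v_0}{h_s}.$$
It follows that $\mathcal E_s(u^s,v)=v_0$ for all $v$. By Cauchy–Schwarz,
$$\sup_v\frac{a\,v_0^2}{\mathcal E_a(v,v)}=a\,u^a_0=1-e(a).$$

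The same identity gives $\mathcal Q(u^{a'},v)=av_0+h_{a'}(\partial v)_0$ and $\mathcal Q(u^a,v)=a'v_0+h_a(\partial v)_0$. Thus $u^*=a'u^{a'}-au^a$ satisfies
$$\mathcal Q(u^*,v)=(b-\kappa\Lambda)(\partial v)_0,\qquad(\partial u^*)_0=\Lambda .$$
Here $b-\kappa\Lambda=a'h_{a'}-ah_a$ is positive, since $h_s$ is positive and nondecreasing in $s$. Hence $\sup_u(\partial u)_0^2/\mathcal Q(u,u)=\Lambda/(b-\kappa\Lambda)$. Adding the two orthogonal contributions,
$$\operatorname{dist}(S,\mathcal N_\kappa)^2=\sup_{\mathsf c\perp\mathcal N_\kappa}\frac{\langle S,\mathsf c\rangle^2}{\|\mathsf c\|^2}=\frac{\sigma_x^2a}{\sigma_\varepsilon^2a'}\Big(1-e(a)+\frac{b\Lambda}{b-\kappa\Lambda}\Big)=\frac1{R(\kappa)} .$$
As $\kappa\to\infty$, we have $\kappa e(s)\to1$ and $\kappa h_s\to s$. So $\Lambda/(b-\kappa\Lambda)\to1/(a+a')$, which gives the stated value of $R(\infty)$.

Now let $0<\kappa<\infty$. The forms $y^\circ,z_1$ span the same plane as $\sqrt{a'}\bar x_1+g^*$ and $o^*$. In the table above:

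- $\tau_k(\sqrt{a'}\bar x_1+g^*)/\sigma_\eta$ corresponds to $u_m=\kappa^{-m/2}(k-m+1)_+$ and $v=0$;
- $\tau_k(o^*)/\sigma_\eta$ corresponds to $u=0$ and $v_m=\kappa^{-m/2}\mathbf 1\{m\le k\}$.

These sequences form a basis of the finitely supported pairs $(u,v)$. Hence $Q$ is positive definite, and these elements span a dense subspace of $\mathcal N_\kappa^\perp$. Also $\langle S,\tau_k(\mu y^\circ+\nu z_1)\rangle=\sigma_x^2\mu$. So $1/R_L$ is the squared norm of the projection of $S$ onto the span of those with $k\le L$, and it increases to $1/R(\kappa)$.

For $\kappa=0$, we have $Q=\sigma_x^{-4}\|y^\circ-\rho Bz_1\|^2\|z_2\|^2=R(0)$. For $\kappa=\infty$, the sum inside the norm in (3) equals
$$\sigma_x\sigma_\varepsilon[\bar\varepsilon,\bar x_2]_0+\tfrac12B\sigma_x\sigma_\eta\big([\bar x_1,\bar\eta_2]_0-[\bar\eta_1,\bar x_2]_0\big),$$
so $Q=R(\infty)$. ∎

**Proof of Theorem 4.2.** Direct enumeration of the paths takes polynomial time. The output has norm at most $\log n$, so events of probability at most $\delta_nd/n$ contribute $o(d/n)$ to the risk. We also use $1+1/\kappa_n\le\delta_nd$.

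*The pilot groups.* Each $\mathbf z_i$ equals $y_i\sigma_x^2\beta/\operatorname{Var}(y_i)$ plus an independent Gaussian vector with bounded covariance. After the rotation we therefore have, w.o.p.,
$$\|\beta_\perp\|^2=O(d\log n/n),\qquad\beta_1=B+o(1).$$
By Lemma C.1, we may also assume $|\hat q-\mathbb E\hat q|\le\lambda$. Condition on pilot data with these properties. The remaining nodes follow the original model with the rotated $\beta$.

*The scalars.* By Lemmas C.2(ii) and C.3(i), the four path averages in step 4 have variance $O((1+1/\kappa_n)/n)$. Their means are within $\delta_n$ of $\sigma_x^2$, $\sigma_x^2\beta_1$, $\sigma_x^2+\sigma_\eta^2$ and $\operatorname{Var}(y)$, respectively. By Chebyshev's inequality, we may restrict to an event on which each is within $\delta_n$ of its mean. On this event $\hat\sigma_x^2=\sigma_x^2+O(\delta_n)$. The weights are continuous in the parameters, so they converge uniformly on this event to their true values.

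*The first coordinate.* We have $\hat B-\beta_1=T_1(y-\beta_1z_1,z_1)/\hat\sigma_x^2$, where
$$y-\beta_1z_1=\sigma_\varepsilon\bar\varepsilon-\beta_1\sigma_\eta\bar\eta_1+\beta_\perp^\top x_\perp .$$
The first two terms contribute mean zero, because $K$ does not involve $\bar\varepsilon$ or $\bar\eta_1$. So does the third, because flipping the signs of $(\bar x_1,\bar\eta_1,\bar\varepsilon)$ at all nodes preserves $K$. The numerator is thus centred with variance $o(d/n)$.

*The other coordinates.* Write $y=\tilde y+\beta_\perp^\top x_\perp$, where $\tilde y\in\mathcal F_1$ tends to $y^\circ$. The same sign flip shows that $T_k(\tilde y,z_\perp)$ and $T_k(z_1,z_\perp)$ are centred. By Lemma C.2(ii),
$$\|\mathbb ET_k(\beta_\perp^\top x_\perp,z_\perp)-\sigma_x^2\beta_\perp\|\le\delta_n\|\beta_\perp\| .$$
By Lemma C.3(i), the coordinates of this last statistic have total variance $O(\|\beta_\perp\|^2d/n)=o(d/n)$. The estimated weights $\mu_k$ sum to one, and $\delta_n\|\beta_\perp\|=o(\sqrt{d/n})$. Hence the error in the last $d-1$ coordinates is
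$$\sigma_x^{-2}\sum_kT_k(\mu_k\tilde y+\nu_kz_1,z_\perp),$$
with the true weights, up to a term of mean square $o(d/n)$. By symmetry and Lemma C.3(ii), each of its coordinates has variance $(Q(\mu,\nu)+o(1))/n$. The final projection does not increase the error, and Lemma B.1 gives the remaining claims. ∎

**Proof of Theorem 4.3.** The ER edges are independent of everything else, so we may give the estimator $\mathcal O=\sigma(Z,y,G)$. Let $I(\beta)$ be the Fisher information matrix of these data.

Put independent $\cos^2$ priors of half-width $1/(\sqrt d\log n)$ on the coordinates of $\beta-\beta_0$. Each has Fisher information $I_0=\pi^2d\log^2n=o(n)$. The van Trees inequality (Gill and Levit, 1995) gives $\mathbb E(\hat\beta_j-\beta_j)^2\ge1/(\mathbb EI_{jj}+I_0)$. By convexity, the Bayes risk is at least
$$\frac{d^2}{\mathbb E\operatorname{tr}I(\beta)+dI_0}.$$

By rotation invariance, $\operatorname{tr}I(\beta)=I_{11}+(d-1)I_{22}$, evaluated at $(\|\beta\|,0,\dots,0)$. Here $I_{11}\le n\sigma_x^2/\sigma_\varepsilon^2$, the information in the complete data. It suffices to show that $\limsup I_{22}/n\le1/R(\kappa)$ whenever $\|\beta\|\to B$. We take $\|\beta\|=B$; in general $b$ is replaced by $b+o(1)$, which changes none of the estimates.

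From now on, a linear form also denotes the vector of its values at the $n$ nodes. The observed score is the conditional mean of the complete score, so
$$I_{22}=\big\|\mathbb E[(\sigma_x/\sigma_\varepsilon)\,\bar\varepsilon^\top\bar x_2\mid\mathcal O]\big\|^2. \tag{4}$$

*The bound $R(\infty)$.* Enlarge $\mathcal O$ by all latent inner products. The rotation $(\dot{\bar x}_1,\dot{\bar x}_2)=(\bar x_2,-\bar x_1)$ preserves them. By Lemma D.1, the statistic
$$\ell_1^\top\bar x_2-\bar x_1^\top\ell_2=\sqrt a\,(\bar x_1^\top\bar\eta_2-\bar\eta_1^\top\bar x_2)-\sqrt b\,\bar\varepsilon^\top\bar x_2$$
has conditional mean zero. Its variance is $n(2a+b)$, and its covariance with $\bar\varepsilon^\top\bar x_2$ is $-n\sqrt b$. Subtract its best multiple inside (4) and drop the conditional expectation. This gives
$$I_{22}\le\frac{n\sigma_x^2}{\sigma_\varepsilon^2}\Big(1-\frac b{2a+b}\Big)=\frac n{R(\infty)},$$
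which proves both the case $\kappa=\infty$ and the last assertion of the theorem.

*The case $\kappa<\infty$.* Fix a window function as in Appendix D.2, with constant $c_\zeta$. Fix $\mathsf n\in\mathcal N_{c_\zeta\kappa}$. Let $\iota$ be the linear map $[f,g]_m\mapsto f^\top H^{(m)}g$, where $H^{(m)}$ are the matrices of Appendix D.2. Then $\iota S$ is the complete score. Lemma D.4 gives $\|\mathbb E[\iota\mathsf n\mid\mathcal O]\|=o(\sqrt n)$. By Lemma D.2,
$$\sqrt{I_{22}}\le\|\iota(S-\mathsf n)\|+o(\sqrt n)=\sqrt n\,\big(\|S-\mathsf n\|+o(1)\big).$$
Minimizing over $\mathsf n$ and applying Lemma B.1 yields $\limsup I_{22}/n\le1/R(c_\zeta\kappa)$. Finally, let $c_\zeta\downarrow1$. ∎

## Appendix C. Lemmas required for the proof of Theorem 4.2

We condition on the pilot direction. Let $\Pi'$ be the projection onto $\operatorname{span}(z_2,\dots,z_d)$, and put
$$Y(\omega,\omega')=\frac{(\omega^\top\Pi\omega',\ \omega^\top\Pi'\omega')}{\sqrt d},\qquad\Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.$$
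Given $\omega$, the vector $Y$ is centred Gaussian with covariance $\Sigma+O_\prec(d^{-1/2})$. Let $\theta'=\theta/(\sigma_x^2+\sigma_\eta^2)$. Averaging $A_{12}w_{12}$ over the ER edge gives
$$F(Y)=\mathbf 1\{Y_2\ge\theta't\}\big(p+(1-p)\mathbf 1\{Y_1\ge t\}\big).$$
Write $\mathbb E_\Sigma$ for expectation under $N(0,\Sigma)$. Set $q_0=\mathbb E_\Sigma F$ and $\mathbf m=\mathbb E_\Sigma[F\,\Sigma^{-1}Y]$.

**Lemma C.1.** *We have $q_0=q(1+O(\delta_n))$, $\mathbf m=(\varphi(t),0)+O(q\delta_n)$ and $\mathbb E\hat q-q_0\prec\lambda$. Also, $\mathbb P(|\hat q-\mathbb E\hat q|>\lambda)\le\delta_nd/n$.*

*Proof.* By (1), $\theta'<\rho$ and $\theta'^2(1-\alpha)>\gamma-\alpha$. Hence
$$\mathbb E_\Sigma|F-\mathbf 1\{Y_1\ge t\}|\le q\,e^{-(\rho-\theta')^2t^2/2}+p\,e^{-\theta'^2t^2/2}\le q\delta_n .$$
Since $\mathbb E_\Sigma[\mathbf 1\{Y_1\ge t\}\Sigma^{-1}Y]=(\varphi(t),0)$, the first two claims follow.

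Lemma E.1 gives $\mathbb E[F\mid\omega]=q_0+O_\prec(\lambda)$, which implies the third. It also gives, by the variance formula for a U-statistic,
$$\operatorname{Var}\hat q\prec\frac{\lambda^2}n+\frac q{n^2}=\frac{\lambda^2(1+1/\kappa_n)}n .$$
Chebyshev's inequality completes the proof. ∎

Now fix $\hat q$ with $|\hat q-\mathbb E\hat q|\le\lambda$. Let $\mathcal K$ be the self-adjoint integral operator on Gaussian space with kernel $\mathsf k=(F(Y)-\hat q)/\lambda$. Let $\mathsf k^{(j)}$ be the kernel of $\mathcal K^j$.

**Lemma C.2.** *The following hold uniformly over linear forms $f,g$ of bounded norm.*

*(i) $\|\mathcal K\|\prec1$, and $\|\mathsf k^{(j)}(\omega,\cdot)\|^2\prec d$ for $j\ge2$.*

*(ii) $\mathcal K^jf\prec1$ and $\|\mathcal K^jf-\Pi f\|\le\delta_n$ for $j\ge1$.*

*(iii) W.o.p., $\mathbb E[K_{12}^2\mid\omega_1]=(n/\kappa_n)(1+O(\delta_n))$, and*
$$\mathbb E[K_{12}^2f(\omega_2)g(\omega_2)\mid\omega_1]=(n/\kappa_n)\big(\langle f,g\rangle+O(\delta_n)\big).$$

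*Proof.* Let $M=(\mathbf m_1\Pi+\mathbf m_2\Pi')/\varphi(t)$, so that $\|M-\Pi\|\le\delta_n$.

(i) Given $\omega,\omega'$, apply Lemma E.1 to the vector $(Y(\omega,\omega''),Y(\omega',\omega''))$ and the function $(F-q_0)\otimes(F-q_0)$. Both factors are centred, so only the off-diagonal block of the covariance contributes at first order. It contributes $\lambda^2\omega^\top M^2\omega'$, and the remainder is $O_\prec(q^2/d)=O_\prec(\lambda^2)$. Replacing $q_0$ by $\hat q$ adds $O_\prec(\lambda^2)$. Hence
$$\mathsf k^{(2)}(\omega,\omega')=\omega^\top M^2\omega'+O_\prec(1).$$
This gives $\|\mathcal K\|^2=\|\mathcal K^2\|\prec1$ and the case $j=2$. Applying $\mathcal K^{j-2}$ gives the other cases.

(ii) Regress $f(\omega')$ on $Y$ given $\omega$. Their covariance is $(f^\top\Pi\omega,f^\top\Pi'\omega)/\sqrt d$, so Lemma E.1 gives $\mathcal Kf=Mf+O_\prec(d^{-1/2})$. Iterating,
$$\mathcal K^jf=M^jf+\sum_{i<j}\mathcal K^ir_i,\qquad r_i\prec d^{-1/2}.$$
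The $L_2$ bound follows from (i). For the pointwise bound, use $\|\mathsf k(\omega,\cdot)\|_{L_1}\prec q/\lambda\le\sqrt d$ when $i=1$. When $i\ge2$, use (i) and Cauchy–Schwarz.

(iii) Averaging $\lambda^2K_{12}^2$ over the ER edge gives $(1-2\hat q)F+\hat q^2$. The covariances in (ii) are $O_\prec(d^{-1/2})$, so $\mathbb E[f(\omega_2)g(\omega_2)\mid\omega_1,Y]=\langle f,g\rangle+O_\prec(1/d)$. Now use $\mathbb E[F\mid\omega_1]=q(1+O(\delta_n))$ and $q/\lambda^2=n/\kappa_n$. ∎

**Lemma C.3.** *(i) For linear forms $f,g$, we have $\mathbb ET_k(f,g)=\langle f,\mathcal K^kg\rangle$ and*
$$\operatorname{Var}T_k(f,g)=O\big(\|f\|^2\|g\|^2(1+1/\kappa_n)^k/n\big).$$

*(ii) Let $f,f'\in\mathcal F_1$. If $\kappa>0$ or $k=k'=0$, then*
$$n\operatorname{Cov}\big(T_k(f,z_2),T_{k'}(f',z_2)\big)\to\langle\tau_k(f),\tau_{k'}(f')\rangle .$$

*Proof.* The formula for the mean is immediate. By homogeneity, assume that the forms have bounded norm.

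Group pairs of paths according to which positions of the first coincide with which positions of the second. Disjoint paths are independent. A pattern with $m+1$ shared nodes accounts for a fraction $(1+o(1))n^{-m-1}$ of all pairs.

Condition on the shared nodes and on the ER edges among them. The two summands are then independent, so each may be replaced by its conditional mean $P$. This is a product of the following factors:

- $\mathcal K^if$ at the first shared node and $\mathcal K^jg$ at the last, where $i,j$ are the lengths of the end segments;
- $K$ for each gap of length one between successive shared nodes;
- $\mathsf k^{(l)}$ for each gap of length $l\ge2$.

Suppose some gap has length at least two. Integrating from one end with Lemma C.2 gives
$$n^{-m}\,\mathbb EP^2\prec\frac dn\,(1+1/\kappa_n)^k .$$
Otherwise the shared nodes are consecutive, and $i+m+j=k$. By Lemma C.2(ii) and (iii), replacing the end factors by $\Pi^if$ and $\Pi^jg$ changes $P$ by at most $\delta_n(n/\kappa_n)^{m/2}$ in $L_2$. Lemma C.2(iii) then gives $n^{-m}\mathbb EP^2=O(\kappa_n^{-m})$.

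By Cauchy–Schwarz, these bounds prove (i). They also show that in (ii) only patterns that are consecutive in both paths matter. There are three kinds.

*The two blocks have different edge sets.* Their union has at least $m+1$ edges. Both $\lambda|K|$ and $\lambda^2K^2$ are at most $Aw+2q$. By the product rule in Lemma E.1, $\mathbb E|PP'|\prec q\,(n/\kappa_n)^m$, which is negligible.

*The blocks are traversed in opposite directions, with $m\ge1$.* By Lemma C.2(iii), the leading term contains an inner product between $\mathcal F_1$ and $\mathcal F_2$. It therefore vanishes.

*The blocks are traversed in the same direction.* Lemma C.2(iii) gives
$$n^{-m}\,\mathbb EPP'\to\kappa^{-m}\langle\Pi^if,\Pi^{i'}f'\rangle\langle\Pi^jz_2,\Pi^{j'}z_2\rangle .$$
For $m=0$, this follows instead from the independence of $\mathcal F_1$ and $\mathcal F_2$.

The summands are centred, by the sign flip of $(\bar x_1,\bar\eta_1,\bar\varepsilon)$. Summing the last display over all patterns gives (ii). ∎

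## Appendix D. Lemmas required for the proof of Theorem 4.3

Here $\beta=(B,0,\dots,0)$ and $N=d-2$. Let $u_i,\Gamma_i\in\mathbb R^N$ be the last $N$ coordinates of $\mathbf x_i/\sigma_x$ and $\boldsymbol\eta_i/\sigma_\eta$. Put
$$U=(u_i)_{i\le n},\qquad r_{ij}=\frac{u_i^\top u_j}{\sqrt N},\qquad s_{ij}=\frac{\mathbf x_i^\top\mathbf x_j}{\sigma_x^2\sqrt d}.$$
We will move $\bar x_1$ or $\bar x_2$, and use $U$ to cancel the effect on the graph.

### D.1 Motions that preserve the data

For a locally Lipschitz vector field $V$ on standard Gaussian space, let
$$\nabla^*V=\omega^\top V-\operatorname{div}V,\qquad\|V\|_{1,2}^2=\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2 .$$
If $\|V\|_{1,2}<\infty$, then $\mathbb E[\Psi\,\nabla^*V]=\mathbb E[V^\top\nabla\Psi]$ for smooth test functions $\Psi$, and
$$\mathbb E(\nabla^*V)^2\le\|V\|_{1,2}^2 \tag{5}$$
(Nualart, 2006, Proposition 1.3.1).

We specify a field by the velocity of the standardized latent coordinates. It is always completed by $\dot{\bar\eta}_j=-\sqrt a\,\dot{\bar x}_j$ for all $j$, and $\dot{\bar\varepsilon}=-\sqrt b\,\dot{\bar x}_1$. Then $Z$ and $y$ have derivative zero along the field.

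**Lemma D.1.** *Let $\|V\|_{1,2}<\infty$. Suppose that, for some $\epsilon>0$, each $s_{ij}$ has derivative zero along $V$ wherever $|s_{ij}-t|<\epsilon$. Then $\mathbb E[\nabla^*V\mid Z,y,G]=0$. If these derivatives vanish everywhere, we may also condition on all the $s_{ij}$.*

*Proof.* Replace each $G_{ij}$ by a smooth step function of $s_{ij}$ that rises inside $(t-\epsilon',t)$, where $\epsilon'<\epsilon$. Any smooth compactly supported function of $Z$, $y$ and these steps has derivative zero along $V$. It is therefore orthogonal to $\nabla^*V$. Let $\epsilon'\to0$. For the second claim, use functions of $Z$, $y$ and the $s_{ij}$ directly. ∎

### D.2 Window functions and path matrices

From here on $\kappa<\infty$. Writing $D=nq$, this means $D/N=O(t^{-2})$.

Fix a smooth function $\zeta_0:\mathbb R\to[0,1]$ that equals $1$ on $[0,\infty)$ and vanishes on $(-\infty,-s_0]$ for some $s_0>0$. Put
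$$c_\zeta=\int(\zeta_0-\zeta_0')^2(v)\,e^{-v}\,dv .$$
This constant can be made arbitrarily close to $1$. Indeed, the choice $(e^v-e^{-s_0})/(1-e^{-s_0})$ on $[-s_0,0]$ gives $1+1/(e^{s_0}-1)$, and it can be smoothed at arbitrarily small cost.

Let $t'=t-d^{-1/4}$ and $\zeta(r)=\zeta_0(t(r-t'))$. Let $\xi\sim N(0,1)$, and let $J$ be a large fixed integer. Choose smooth compactly supported functions $\chi_0,\dots,\chi_J$ with $\mathbb E[\chi_j(\xi)\xi^i]=\mathbf 1\{i=j\}$ for $i,j\le J$. Define
$$\tilde\zeta=\zeta-\sum_{j\le J}\mathbb E[\zeta(\xi)\xi^j]\,\chi_j,\qquad\psi(r)=r\tilde\zeta(r)-\tilde\zeta'(r),\qquad h=\frac{\psi}{\sqrt{n\,\mathbb E\psi(\xi)^2}} .$$
The correction $\zeta-\tilde\zeta$ and its first two derivatives are uniformly $O_\prec(q)$. By Gaussian integration by parts, $\tilde\zeta,\tilde\zeta',h,h'$ are all orthogonal to polynomials of degree less than $J$.

Under the substitution $r=t'+v/t$, the Gaussian measure becomes
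$$(1+o(1))\,q\,e^{-vt'/t-v^2/(2t^2)}\,dv .$$
Dominated convergence then gives, with all functions evaluated at $\xi$,
$$\mathbb E\psi^2\sim c_\zeta qt^2,\quad\mathbb E\tilde\zeta^2=O(q),\quad\mathbb E\tilde\zeta'^2=O(qt^2),\quad\mathbb Eh^2=\frac1n,\quad\mathbb Eh'^2=O\Big(\frac{t^2}n\Big). \tag{6}$$
In particular, $n\,\mathbb E\psi^2/N\to c_\zeta\kappa$.

For a path $\pi$, let $h_\pi$ be the product of $h(r_{ij})$ over its edges. Let $H^{(m)}_{ij}$ be the sum of $h_\pi$ over paths of length $m$ from $i$ to $j$, with $H^{(0)}=I$. These matrices are symmetric and depend only on $U$. We always take $J$ large in terms of the lengths used. This does not affect $c_\zeta$.

**Lemma D.2.** *For $f,f'\in\mathcal F_1$ and $g,g'\in\mathcal F_2$,*
$$\frac1n\,\mathbb E\big[(f^\top H^{(m)}g)(f'^\top H^{(m')}g')\big]\to\big\langle[f,g]_m,[f',g']_{m'}\big\rangle .$$
*For any set $\mathcal P$ of paths of length $m$ with a common start and a common end,*
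$$\mathbb E\Big(\sum_{\pi\in\mathcal P}h_\pi\Big)^2=O(|\mathcal P|n^{-m}),\qquad\mathbb E\Big\|\nabla\sum_{\pi\in\mathcal P}h_\pi\Big\|^2=O(t^2|\mathcal P|n^{-m}).$$

*Proof.* By independence, the first expectation equals $\langle f,f'\rangle\langle g,g'\rangle\sum_{i,j}\mathbb EH^{(m)}_{ij}H^{(m')}_{ij}$.

Two distinct paths with the same start and end have different edge sets. Some edge therefore occurs in only one of them, and Lemma E.2 makes their cross term $O(n^{-C})$ with $C$ as large as we wish. This also applies to gradients, because $\nabla r_{ij}^\top\nabla r_{kl}$ is a sum of at most two Gram entries divided by $N$.

The diagonal terms are evaluated by the product rule in Lemma E.1, together with (6) and the bound $\|\nabla r_{ij}\|=O(1)$, which holds w.o.p. ∎

### D.3 Vectors that adjust one edge at a time

**Lemma D.3.** *There is a set $\mathcal G$ that contains $U$ w.o.p. and has the following property. On its $2n^{-2}$-neighbourhood $\mathcal G^+$, all $\|u_l\|^2\le2N$, and there are smooth functions $v_{il}(U)\in\mathbb R^N$, $l\ne i$, such that*
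$$v_{il}^\top u_j=\sqrt N\,\mathbf 1\{j=l\}\qquad\text{whenever }j\ne i\text{ and }r_{ij}\ge t' .$$
*The remainders $\varrho_{il}=v_{il}-\tilde\zeta(r_{il})u_l/\sqrt N$ satisfy, uniformly on $\mathcal G^+$ and in $i$,*
$$\sum_l\|\varrho_{il}\|^2=O(D/t^2),\qquad\sum_l\|\nabla\varrho_{il}\|_F^2=O(D).$$

*Proof.* Fix $i$. Let $\mathcal I=\{l\ne i:r_{il}\ge t'-(s_0+1)/t\}$ and $\mathbf r=(r_{il})_{l\in\mathcal I}$. Given $u_i$, the $r_{il}$ are independent Gaussians. Lemma E.1 and Bernstein's inequality, after truncation at $|r_{il}|\le\log n$, give $|\mathcal I|=O(D)$ and $\|\mathbf r\|^2=O(Dt^2)$ w.o.p.

Let $\mathsf U$ have rows $u_l^\top/\sqrt N$ for $l\in\mathcal I$, and put $\Xi=\mathsf U\mathsf U^\top-I$. Splitting the rows along $u_i$ gives
$$\mathsf U\mathsf U^\top=\frac{\mathbf r\mathbf r^\top}{\|u_i\|^2}+\mathsf U_\perp\mathsf U_\perp^\top .$$
The first term is positive semidefinite, has rank at most one, and has norm $O(1)$. Conditionally, $\mathsf U_\perp$ is an $|\mathcal I|\times(N-1)$ matrix of independent $N(0,1/N)$ entries. Its singular values are $1+O(\sqrt{D/N})=1+O(1/t)$ w.o.p. (Davidson and Szarek, 2001). Hence, w.o.p.,
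$$\Xi\succeq-\tfrac14I,\qquad\|\Xi\|=O(1),\qquad\|\Xi\|_F^2=O(D/t^2).$$

Let $\mathcal G$ be the set on which these bounds and $|\mathcal I|=O(D)$ hold for all $i$, and all $\|u_l\|^2\le\frac32N$. Within distance $2n^{-2}$ of a point of $\mathcal G$, keep the index set $\mathcal I$ of that point. It still contains every $l$ with $\zeta(r_{il})\ne0$, and the bounds persist with $\Xi\succeq-\frac12I$.

Let $\Omega=\operatorname{diag}(\zeta(r_{il}))_{l\in\mathcal I}$, and define
$$W=(I+\Omega\Xi)^{-1}\Omega=\Omega^{1/2}(I+\Omega^{1/2}\Xi\Omega^{1/2})^{-1}\Omega^{1/2}.$$
Then $\|W\|\le2$. Let $v_{il}$ be column $l$ of $\mathsf U^\top W$ for $l\in\mathcal I$, and zero otherwise. Indices with $\zeta(r_{il})=0$ do not affect this definition, so it is consistent across $\mathcal G^+$.

If $r_{ij}\ge t'$, then $\Omega_{jj}=1$. Row $j$ of $(I+\Omega\Xi)W=\Omega$ then reads $(\mathsf U\mathsf U^\top W)_{jl}=\mathbf 1\{j=l\}$. This is the first claim.

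Replacing $\tilde\zeta$ by $\zeta$ in $\varrho_{il}$ costs $O_\prec(nq^2)=o(D/t^2)$ in both sums. It remains to bound $\mathsf U^\top(W-\Omega)$ and its gradient. Since $W-\Omega=-W\Xi\Omega$ and $\|\mathsf U\|=O(1)$, the first bound follows from that on $\|\Xi\|_F$.

The squared norm of the gradient is the mean squared derivative in an independent standard Gaussian direction. Denote this derivative by a dot. Differentiate $(I+\Omega\Xi)W=\Omega$ and use $(I+\Omega\Xi)^{-1}=I-W\Xi$ to get
$$\dot W-\dot\Omega=-W\Xi\dot\Omega(I-\Xi W)-\dot\Omega\,\Xi W-W\dot\Xi W .$$
The matrix $\dot\Omega$ is diagonal, with entries of variance $O(t^2)$. Averaging over the direction,
$$\mathbb E\|\Xi\dot\Omega\|_F^2=O(t^2\|\Xi\|_F^2),\qquad\mathbb E\|\dot\Xi\|_F^2=O(D^2/N),\qquad\mathbb E\|\dot{\mathsf U}^\top(W-\Omega)\|_F^2=\|W-\Omega\|_F^2 .$$
All three are $O(D)$, which proves the second bound. ∎

### D.4 Statistics with vanishing conditional mean

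**Lemma D.4.** *For fixed $m\ge0$, $f\in\mathcal F_1$ and $g\in\mathcal F_2$, the statistics*
$$\ell_1^\top H^{(m)}g-\sqrt{c_\zeta\kappa}\;\bar x_1^\top H^{(m+1)}g,\qquad f^\top H^{(m)}\ell_2-\sqrt{c_\zeta\kappa}\;f^\top H^{(m+1)}\bar x_2$$
*have conditional means given $\mathcal O$ whose $L_2$ norms are $o(\sqrt n)$.*

*Proof.* We treat the first statistic, writing $x=\bar x_1\in\mathbb R^n$. The second is obtained by interchanging $\mathcal F_1$ and $\mathcal F_2$.

*Step 1: a field that preserves the graph.* On $\mathcal G^+$, define $V$ by
$$\dot x=H^{(m)}g,\qquad\dot{\bar x}_2=0,\qquad\dot u_i=-\frac{\dot x_i}{\sqrt N}\sum_{l\ne i}x_l\,v_{il}.$$
If $r_{ij}\ge t'$, Lemma D.3 gives $\dot u_i^\top u_j=-\dot x_ix_j$, and likewise with $i,j$ interchanged. Thus $s_{ij}$ has derivative zero.

Choose a cutoff $\chi$ with values in $[0,1]$ and Lipschitz constant $O(n^2)$ such that:

- $\chi=1$ when $U\in\mathcal G$ and all entries of $\bar x_1,\bar x_2$ are at most $\log n$ in absolute value;
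- $\chi=0$ when $\operatorname{dist}(U,\mathcal G)\ge n^{-2}$ or some such entry exceeds $2\log n$ in absolute value.

Then $\chi=1$ and $\nabla\chi=0$ w.o.p. On the support of $\chi$, the inequality $s_{ij}\ge t-\frac12d^{-1/4}$ implies
$$r_{ij}\ge s_{ij}-8d^{-1/2}\log^2n\ge t' .$$
Lemma D.1 therefore gives $\mathbb E[\nabla^*(\chi V)\mid\mathcal O]=0$.

*Step 2: an explicit approximation.* Let $V^0$ have the same $\dot x$ and $\dot{\bar x}_2$, and
$$\dot u_i=-\frac1N\sum_j\ \sum_{\pi:i\to j}\ \sum_{l\notin\pi}x_l\,g_j\,h_\pi\,\tilde\zeta(r_{il})\,u_l ,$$
where $\pi$ has length $m$. The $u_i$ component of $V-V^0$ is $-N^{-1/2}\sum_{j}\sum_{l\ne i}x_lg_j\,\mathbf a_{ijl}$, with
$$\mathbf a_{ijl}=H^{(m)}_{ij}\varrho_{il}+\Big(\sum_{\pi:i\to j,\ \pi\ni l}h_\pi\Big)\tilde\zeta(r_{il})\frac{u_l}{\sqrt N}.$$
The vectors $x$ and $g$ have independent centred Gaussian entries. They are independent of each other and of $U$. Averaging over them gives
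$$\|\chi V-V^0\|_{1,2}^2\le\frac CN\sum_{i,j,l}\mathbb E\Big[\mathbf 1_{\mathcal G^+}\big(\|\mathbf a_{ijl}\|^2+\|\nabla\mathbf a_{ijl}\|_F^2\big)\Big]+o(1).$$

By Lemmas D.3 and D.2, the first part of $\mathbf a_{ijl}$ contributes to the sum at most
$$C\sum_{i,j}\Big(D\,\mathbb E(H^{(m)}_{ij})^2+\frac D{t^2}\,\mathbb E\|\nabla H^{(m)}_{ij}\|^2\Big)=O(nD).$$
In the second part, $\tilde\zeta(r_{il})u_l/\sqrt N$ has norm $O(1)$, and its gradient has Frobenius norm $O(t)$. Each path is counted for $m$ values of $l$, so Lemma D.2 bounds this contribution by $O(nt^2)$. Hence
$$\|\chi V-V^0\|_{1,2}^2=O(nD/N)+o(1)=o(n).$$
By (5) and Step 1, $\|\mathbb E[\nabla^*V^0\mid\mathcal O]\|=o(\sqrt n)$.

*Step 3: the divergence of $V^0$.* Let $\pi_1$ be the node that follows $i$ on $\pi$. Let $h'_\pi$ be $h_\pi$ with its first factor differentiated, and put $h'_\pi=0$ if $m=0$. Direct differentiation gives
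$$\nabla^*V^0=\ell_1^\top H^{(m)}g-\frac1{\sqrt N}\sum_{i,j}\ \sum_{\pi:i\to j}\ \sum_{l\notin\pi}x_lg_j\big(h_\pi\psi(r_{il})-E_1-E_2-E_3\big),$$
where
$$E_1=h_\pi\tilde\zeta'(r_{il})\Big(\frac{\|u_l\|^2}N-1\Big),\qquad E_2=\sqrt a\,h_\pi\tilde\zeta(r_{il})\frac{\Gamma_i^\top u_l}{\sqrt N},\qquad E_3=h'_\pi\tilde\zeta(r_{il})\frac{r_{l\pi_1}}{\sqrt N}.$$

The pairs $(l,\pi)$ are exactly the paths of length $m+1$. The $\psi$ term therefore equals
$$-\sqrt{n\,\mathbb E\psi^2/N}\;x^\top H^{(m+1)}g .$$
By (6) and Lemma D.2, replacing the square root by $\sqrt{c_\zeta\kappa}$ costs $o(\sqrt n)$ in $L_2$.

Finally, consider the second moment of the sum containing $E_k$, for $k=1,2,3$. Averaging over $x$ and $g$ leaves pairs of paths with the same start $l$ and the same end $j$. After averaging over the $\Gamma_i$, Lemma E.2 shows that distinct paths contribute $o(1)$ in total. By Lemma E.1 and (6),
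$$\mathbb EE_2^2=O(qn^{-m}),\qquad\mathbb EE_1^2+\mathbb EE_3^2\prec qn^{-m}/N .$$
There are at most $n^{m+2}$ paths, so the diagonal terms total $O(nD/N)=o(n)$. ∎

## Appendix E. Repeatedly used toolkits

**Lemma E.1.** *Let $\Sigma$ be a fixed positive definite matrix, let $\|\Delta\|\le\delta_n$, and let $|F(Y)|\le n^C(1+\|Y\|)^C$. Then*
$$\mathbb E_{\Sigma+\Delta}F=\mathbb E_\Sigma\Big[F\cdot\Big(1+\tfrac12Y^\top\Sigma^{-1}\Delta\Sigma^{-1}Y-\tfrac12\operatorname{tr}\Sigma^{-1}\Delta\Big)\Big]+O(\|\Delta\|^2\log^4n)\,\mathbb E_\Sigma|F|+n^{-\omega(1)}.$$
*In particular,*
$$\mathbb E_{\Sigma+\Delta}F=\mathbb E_\Sigma F+O(\|\Delta\|\log^2n)\,\mathbb E_\Sigma|F|+n^{-\omega(1)}.$$

*(Product rule.) For a fixed number of nodes and nonnegative functions $F_{ij}$ with the same growth bound,*
$$\mathbb E\prod_{i<j}F_{ij}\big(Y(\omega_i,\omega_j)\big)=(1+O(\delta_n))\prod_{i<j}\mathbb E_\Sigma F_{ij}+n^{-\omega(1)},$$
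*where $Y$ and $\Sigma$ are as in Appendix C. The same holds for the $r_{ij}$, with $\Sigma=1$.*

*Proof.* The region $\|Y\|>\log n$ contributes $n^{-\omega(1)}$. On its complement, Taylor expansion of the density ratio in $\Delta$ gives the first two claims.

For the product rule, integrate out one node at a time. Given the other nodes, the variables attached to this node are jointly Gaussian. Their covariance is $\operatorname{diag}(\Sigma,\dots,\Sigma)+O_\prec(d^{-1/2})$, so the second claim applies. ∎

**Lemma E.2.** *For all fixed $k$ and $C$, there is a $J$ with the following property. Let $u_1,\dots,u_k$ be independent $N(0,I_N)$ vectors, and let $P$ be a product of at most two entries of their Gram matrix. Suppose that $|f_{ij}(r)|\le n(1+|r|)^2$, and that $\mathbb E[f_{12}(\xi)\xi^j]=0$ for all $j<J$. Then*
$$\mathbb E\Big[P\prod_{i<j}f_{ij}(r_{ij})\Big]=O(n^{-C}).$$

*Proof.* Condition on $u_2,\dots,u_k$. Their Gram matrix is $N(I+\Delta)$, with $\|\Delta\|\le N^{-1/3}$ w.o.p. The vector $\mathbf r=(r_{12},\dots,r_{1k})$ is $N(0,I+\Delta)$. Also, $\|u_1\|^2$ equals $\mathbf r^\top(I+\Delta)^{-1}\mathbf r$ plus an independent chi-square variable. Averaging over that variable turns $P$ into a polynomial in $\mathbf r$ of degree at most four, with coefficients $O(N^2)$.

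The density of $\mathbf r$ relative to $N(0,I)$ is a bounded constant times $e^{\mathfrak q(\mathbf r)}$. Here $\mathfrak q$ is a quadratic form with $|\mathfrak q(\mathbf r)|\le N^{-1/3}\|\mathbf r\|^2$. Expand the exponential to order $J'-1$, where $2J'+4\le J$.

The Taylor polynomial contributes zero, as one sees by integrating over $r_{12}$ first. The remainder is at most $|\mathfrak q|^{J'}e^{|\mathfrak q|}$, and it contributes $O(n^{k^2+2}N^{-J'/3})$. Since $N\ge n^c/2$, this is $O(n^{-C})$ for $J'$ large enough. ∎
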